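\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\F{\mathbf F}
\def\ba{\mathbf a}
\def\bb{\mathbf b}
\def\bc{\mathbf c}
\def\bd{\mathbf d}
\def\be{\mathbf e}
\def\bg{\mathbf g}
\def\bh{\mathbf h}
\def\bu{\mathbf u}
\def\bv{\mathbf v}
\def\bw{\mathbf w}
\def\bx{\mathbf x}
\def\by{\mathbf y}
\def\bz{\mathbf z}
\def\uno{\mathbf 1}
\def\bcero{\mathbf 0}
\def\B{\mathcal B}
\def\cO{\mathcal O}
\def\Y{\mathcal Y}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\title[The cost of continuity]{The cost of continuity in the dynamical-system approach to mathematical programming}
\author{Claude}
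\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Pedregal's discontinuous vector field for inequality-constrained programs uses no multipliers, and a single gradient at each point. We determine what it costs to replace it by a continuous field. Consider autonomous fields that carry $k$ auxiliary variables, and are built through arbitrary continuous operations from the current values of the objective and the constraints and from $q\ge1$ adaptively chosen linear combinations of their gradients. For $m$ inequalities and $n$ equalities in any dimension $N\ge n+2$, such a construction can solve, in a globally stable way, all smooth convex programs with Slater's condition and a non-empty bounded solution set if and only if $k+q\ge m+n+1$. With one gradient evaluation, $m$ auxiliary variables are therefore needed even in the plane, where two multipliers always suffice to certify optimality. For linear programs in dimension $n+2$, at most two units can be saved. The obstruction is topological.
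\end{abstract}

\maketitle

\section{Introduction}
The gradient flow $\bx'=-\nabla f(\bx)$ of a smooth convex function has three convenient features: it is continuous, it has no variables other than $\bx$, and it requires one gradient at each point. One would like to keep all three for the program
\begin{equation}\label{prog}
\hbox{Minimize in }\bx\in\R^N:\quad f(\bx)\quad\hbox{subject to}\quad \bg(\bx)\le\bcero,\ \bh(\bx)=\bcero,
\end{equation}
with $\bg:\R^N\to\R^m$ and $\bh:\R^N\to\R^n$. We call \eqref{prog} \emph{admissible} if $f$ and the $g_i$ are convex and continuously differentiable, $\bh$ is affine of rank $n$, some point satisfies $\bg<\bcero$, $\bh=\bcero$ (Slater's condition), and the set $S$ of solutions is non-empty and bounded. Solutions are then the feasible points that satisfy the Karush-Kuhn-Tucker (KKT) conditions
\begin{equation}\label{kkt}
\nabla f(\bx)+\mu\nabla\bg(\bx)+\lambda\nabla\bh(\bx)=\bcero,\quad\mu\ge\bcero,\quad\mu\bg(\bx)=0.
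\end{equation}

Pedregal \cite{pedregal} gives up continuity. When $n=0$ his field is
\begin{equation}\label{ped}
\Psi(\bx)=\begin{cases}-\sum_{i:\,g_i(\bx)=G(\bx)}\nabla g_i(\bx),&G(\bx)>0,\\-\nabla f(\bx),&G(\bx)\le0,\end{cases}\qquad G=\max_ig_i,
\end{equation}
understood in the sense of Filippov, and he argues that inequality constraints force a discontinuity. Taken literally this is not so, since each of the other two features can be given up instead. Saddle-point flows \cite{ahu} can be made continuous and use only the gradient of a Lagrangian, but they carry a multiplier for every constraint. The safe gradient flow \cite{allibhoy} is continuous and carries no multipliers, but it reads the gradient of every constraint. When $m$ is much larger than $N$ both look wasteful, because by Carath\'eodory's theorem \eqref{kkt} can be satisfied with at most $N$ non-zero multipliers. Our question is the following.
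\begin{quotation}
How many auxiliary variables, and how many gradient evaluations, does a continuous field need in order to do what \eqref{ped} does?
\end{quotation}

To make it precise, put $r=1+m+n$ and $\F=(f,\bg,\bh):\R^N\to\R^r$, and let the state be $\xi=(\bx,\bw)\in\R^N\times\R^k$. We say that $\xi$ \emph{lies over} $\bx$. A \emph{rule of type $(k,q)$}, with $k\ge0$ and $q\ge1$, consists of continuous maps $U_1,\dots,U_q$ and a map $V$, all chosen before the program is known. The field that it assigns to a program is computed by
\begin{equation}\label{rule}
\begin{gathered}
\bu_j=U_j(\xi,\F(\bx),\ba_1,\dots,\ba_{j-1})\in\R^r,\qquad\ba_j=\bu_j\nabla\F(\bx)\in\R^N\qquad(j=1,\dots,q),\\
\Psi(\xi)=V(\xi,\F(\bx),\ba_1,\dots,\ba_q).
\end{gathered}
\end{equation}
Thus each \emph{answer} $\ba_j$ is the gradient of one combination of the objective and the constraints, and its \emph{weights} $\bu_j$ may depend on everything seen so far. The map $V$ needs to be defined only at the arguments produced by the programs under consideration. The rule is \emph{continuous} if $V$ is a continuous map into $\R^{N+k}$. To cover Filippov extensions, we also admit \emph{set-valued} rules, in which $V$ is upper semicontinuous with non-empty, compact, convex values. An equilibrium is then a point with $\bcero\in\Psi(\xi)$. A rule \emph{solves} a program if its field has a compact, globally asymptotically stable set, and $\dist(\bx(t),S)\to0$ along every integral curve. In particular, all equilibria then lie over solutions.

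A simple family shows what is at stake. For $\bz\in\R^m$, consider
\begin{equation}\label{planar}
\hbox{Minimize in }\bx\in\R^2:\quad x_1+\tfrac12|\bx|^2\quad\hbox{subject to}\quad-x_1+z_ix_2\le0,\quad i=1,\dots,m.
\end{equation}
By \eqref{kkt}, the unique solution is the origin if and only if $\min_iz_i\le0\le\max_iz_i$. We write $\uno=(1,\dots,1)$.

\begin{lemma}\label{fool}
\begin{enumerate}
\item Let $\bu_j$, $\ba_j$ be the weights and answers of a rule for a program $\F$ at $\xi=(\bx,\bw)$. If $\tilde\F(\bx)=\F(\bx)$ and $\bu_j\nabla\tilde\F(\bx)=\ba_j$ for all $j$, then the program $\tilde\F$ has the same weights, answers and field at $\xi$.
\item Suppose that, for a rule of type $(0,q)$ and every $\bz$, the origin is an equilibrium exactly when it solves \eqref{planar}. Then $q\ge m$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from \eqref{rule} by induction on $j$. For the second, take the weights at the origin for $\bz=-\uno$. If $q<m$, they are all orthogonal to a vector $(0,\by)\ne\bcero$. By the first part, the field at the origin is the same for all $\bz=-\uno+t\by$. But the origin is not the solution for $t=0$, and it is the solution for a value of $t$ that makes $\max_iz_i=0$.
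\end{proof}

This argument breaks down once there is an auxiliary variable, because that variable can hold a certificate of optimality. Let $w\mapsto(\mu(w),\lambda(w))$ be a Peano curve from $\R$ onto $[0,\infty)^m\times\R^n$, and take
$$
\bu_1=(1,\mu(w),\lambda(w)),\qquad\bx'=\bcero,\qquad w'=|\ba_1|+|\bg^+|+|\bh|+|\mu(w)\bg|.
$$
This is a continuous rule of type $(1,1)$ whose equilibria project exactly onto $S$. A lower bound must therefore use stability. Our main result says that stability rules out every way of compressing the multipliers, including the one suggested by Carath\'eodory's theorem.

\begin{theorem}\label{main}
Let $N\ge n+2$. There is a continuous rule of type $(k,q)$ that solves every admissible program \eqref{prog} if and only if
$$
k+q\ge m+n+1.
$$
The inequality is also necessary for set-valued rules, and it remains necessary if only the admissible problems of projecting a point onto a polyhedral cone have to be solved.
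\end{theorem}

The bound does not involve $N$. For $N=2$ and $n=0$, the field \eqref{ped} solves every admissible program with no auxiliary variable and with one gradient, whose weights are chosen discontinuously. A continuous field with one gradient needs exactly $m$ auxiliary variables. The theorem also shows that \eqref{ped} cannot be simplified by using fewer branches.

\begin{corollary}\label{branches}
Let $N\ge n+2$. Suppose that a field switches among continuous rules of types $(k,q_1),\dots,(k,q_s)$, is convexified on the interfaces as in Section \ref{secdisc}, and solves every admissible program. Then $k+q_1+\dots+q_s\ge m+n+1$. In particular, for $n=0$ the least number of branches with $k=0$ and one gradient each is $m+1$, and it is attained by \eqref{ped}.
\end{corollary}

Section 2 describes the fields that attain these bounds. In Section 3 we go back to \eqref{planar}, and show by a Borsuk-Ulam argument that arbitrarily small values of $\bz$ already force $k+q\ge m$ for continuous rules. Section 4 proves the exact bound. Stability forces a certain set of equilibria to have cohomology in a high degree, while Lemma \ref{fool} divides the same set into convex pieces, which limits that degree. Section 5 proves $k+q\ge m+n-1$ for linear programs with $N=n+2$ and $m\ge3$.

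Flows for constrained programs are surveyed in \cite{hauswirth}, where one also finds the idea, used in Section 2, of dualizing some constraints and enforcing the others directly. The closest lower bounds that we know in optimization are those of Ryu \cite{ryu} and of Malitsky and Tam \cite{malitsky} on the size of the state of splitting methods. They concern methods composed of resolvents and fixed linear operations, and rest on linear algebra. Lower bounds for adaptive matrix-vector queries, with no auxiliary certificate, are proved in \cite{sun}. Trade-offs between bits of memory and the total number of queries, as in \cite{menart}, are driven by the dimension. In economics, Mount and Reiter \cite{mount} showed that prices form a message space of minimal size, under a regularity assumption that excludes Peano codings. Saari and Simon \cite{saari} studied how much of a Jacobian a convergent price dynamics must read, and Jordan \cite{jordan} showed that stability can require more messages than the verification of an equilibrium. We are not aware of an earlier bound for arbitrary continuous dynamics with auxiliary variables that grows with the number of constraints in a fixed dimension. Our use of the Borsuk-Ulam theorem follows the theory of widths \cite{devore}, and the passage from a non-zero degree to the cohomology of a solution set is in the spirit of \cite{alexander}.

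Three issues are left open.
\begin{enumerate}
\item We count combinations of gradients. A rule that may also ask for directional derivatives of $\F$ learns the whole Jacobian from $N$ of them, so the count must be different there.
\item Our fields are autonomous, and must converge to exact solutions from every initial state. We prove nothing about time-dependent or randomized schemes, approximate solutions, or convergence from almost every state.
\item We do not know whether the unit lost in Section 3, or the two units lost in Section 5, can be recovered.
\end{enumerate}

\section{Fields that solve convex programs}
\subsection{The discontinuous field}\label{secdisc}
Suppose we have $s$ continuous rules with the same state space, and with outputs $V_1,\dots,V_s$. Let $\zeta$ collect $\xi$, $\F(\bx)$ and the answers of all of them, and let $R_1,\dots,R_s$ be closed sets that cover the space of the $\zeta$'s. The corresponding switching field is
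$$
V(\zeta)=\co\{V_j(\zeta):\zeta\in R_j\}.
$$
It is upper semicontinuous, and so it defines a set-valued rule of type $(k,q_1+\dots+q_s)$. The inequality in Corollary \ref{branches} is thus a case of Theorem \ref{main}. The extension of \eqref{ped} used in \cite{pedregal} has this form, with the branch $-\nabla f$ on $\{G\le0\}$ and the branches $-\nabla g_i$ on $\{g_i=G\ge0\}$. Its convergence follows from the argument that Polyak \cite{polyak} used in discrete time.

\begin{proposition}
For $n=0$, the field \eqref{ped} solves every admissible program.
\end{proposition}
\begin{proof}
Let $f^*$ be the optimal value. By convexity, for every $\by$,
$$
-\nabla f(\bx)\cdot(\bx-\by)\le f(\by)-f(\bx),\qquad-\nabla g_i(\bx)\cdot(\bx-\by)\le G(\by)\quad\hbox{if }g_i(\bx)\ge0.
$$
Taking $\by\in S$, we see that $\dist(\bx(t),S)$ does not increase. Given $\varepsilon>0$, take instead a point $\by$ with $G(\by)<0$ and $f(\by)\le f^*+\varepsilon$. Outside $S_\varepsilon=\{G\le0,\ f\le f^*+2\varepsilon\}$, the function $\frac12|\bx(t)-\by|^2$ decreases at a rate of at least $\min\{\varepsilon,-G(\by)\}$. Hence every integral curve meets every $S_\varepsilon$. These sets are compact and shrink to $S$, so $\dist(\bx(t),S)\to0$.
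\end{proof}

\subsection{Exchanging multipliers for gradients}
Write $\bc=(\bg,\bh)$, and split its indices into a set $I$ with $k$ elements and its complement $J$. Let $\pi:\R^I\to\R^I$ replace the entries that correspond to inequalities by their positive parts. It is the projection onto a convex cone. For the constraints in $I$ we use the augmented Lagrangian \cite{rockafellar}
$$
L(\bx,\bw)=f(\bx)+\tfrac12|\omega|^2-\tfrac12|\bw|^2,\qquad\omega=\pi(\bw+\bc_I(\bx)).
$$
It is continuously differentiable, with $\nabla_\bx L=\nabla f+\omega\nabla\bc_I$ and $\nabla_\bw L=\be:=\omega-\bw$. The constraints in $J$ are linearized as in \cite{allibhoy}. Namely, let $\bd$ be the projection of $-\nabla_\bx L$ onto the polyhedron of those $\bv$ for which $c_i(\bx)+\nabla c_i(\bx)\cdot\bv$ is non-positive for the inequalities in $J$, and zero for the equalities in $J$. The field is
\begin{equation}\label{hybrid}
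\bx'=\bd,\qquad\bw'=\tfrac12\be.
\end{equation}

\begin{proposition}\label{upper}
For $0\le k\le m+n$, \eqref{hybrid} is a continuous rule of type $(k,m+n+1-k)$ that solves every admissible program.
\end{proposition}
\begin{proof}
The answers needed are $\nabla_\bx L$ and the $\nabla c_i$, $i\in J$. The equalities that define the polyhedron are independent, and if $\hat\bx$ is a Slater point, $\hat\bx-\bx$ belongs to it and satisfies its inequalities strictly. Under these conditions a polyhedron, and the projection onto it, depend continuously on the coefficients. So the rule is continuous.

Fix $\bx^*\in S$, with multipliers $\bw^*$ for $I$, and with multipliers of absolute value at most $M$ for $J$. Let $P(\bx)$ be the sum of the violations $g_i^+(\bx)$ and $|h_i(\bx)|$ of the constraints in $J$. By the definition of $\bd$, we have $P'\le-P$ almost everywhere along integral curves. Since $\bx^*-\bx$ belongs to the polyhedron, $(\nabla_\bx L+\bd)\cdot(\bx^*-\bx-\bd)\ge0$, that is,
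\begin{equation}\label{ineqone}
(\bx-\bx^*+\nabla_\bx L)\cdot\bd\le-|\bd|^2-\nabla_\bx L\cdot(\bx-\bx^*).
\end{equation}
The same property of the projection $\pi$ gives $(\bc_I(\bx)-\be)\cdot(\omega-\bw^*)\ge0$. Using convexity, then the fact that $\bx^*$ minimizes the ordinary Lagrangian, and then this last inequality, we find
\begin{equation}\label{ineqtwo}
\begin{aligned}
\nabla_\bx L\cdot(\bx-\bx^*)&\ge f(\bx)-f(\bx^*)+\omega\cdot\bc_I(\bx)\\
&\ge(\omega-\bw^*)\cdot\bc_I(\bx)-MP\ \ge\ |\be|^2+\be\cdot(\bw-\bw^*)-MP.
\end{aligned}
\end{equation}
The function
$$
W=\tfrac12|\bx-\bx^*|^2+|\bw-\bw^*|^2+L+MP
$$
is coercive, because $f$ has an affine minorant. By \eqref{ineqone} and \eqref{ineqtwo}, $W'\le-|\bd|^2-\frac12|\be|^2$ almost everywhere. Hence integral curves are bounded. Along each of them $|\bd|^2+|\be|^2$ is integrable and uniformly continuous, so the curve approaches the set $K$ of equilibria.

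At an equilibrium, $\bd=\bcero$ and $\be=\bcero$ say that $\bx$ is feasible and satisfies \eqref{kkt}, with multipliers $\bw$ for $I$. The solutions and the multipliers of an admissible program are bounded, so $K$ is compact and lies over $S$. Finally, $\{W\le\max_KW\}$ is compact and globally asymptotically stable.
\end{proof}

Since we may ignore answers, and add variables that obey $w'=-w$, this proves the sufficiency in Theorem \ref{main}.

\section{The planar situation}
\subsection{Stability and degree}
We call a field \emph{stable} if it has either a compact, globally asymptotically stable set or an asymptotically stable equilibrium. Stability enters our proofs only through the following classical fact.

\begin{lemma}\label{degree}
Let $\Psi$ be a stable field on $\R^\nu$, upper semicontinuous with non-empty, compact, convex values. There is an open ball $\Omega$, with no equilibrium on its boundary, such that every continuous $\psi:\partial\Omega\to\R^\nu$ with $\psi(\xi)\cdot\bv>0$ for all $\bv\in\Psi(\xi)$ has degree $(-1)^\nu$.
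\end{lemma}
\begin{proof}
By the converse Lyapunov theorem for such inclusions \cite{teel}, a compact asymptotically stable set $K$ has a smooth function $W\ge0$, proper on its basin and vanishing exactly on $K$, with $\nabla W(\xi)\cdot\bv<0$ for $\xi\notin K$ and $\bv\in\Psi(\xi)$. A gradient has degree one on small balls around an isolated critical point that is a minimum, and on large balls if the function is coercive and its critical set is bounded \cite{amann}. Choose $\Omega$ accordingly. On $\partial\Omega$, both $\psi$ and $-\nabla W$ have a positive product with the elements of $\Psi$, so the segment between them avoids $\bcero$.
\end{proof}

The conclusion also holds if $\Psi$ is continuous and the iteration of $T(\xi)=\xi+\Psi(\xi)$ has a compact, globally asymptotically stable set. Indeed, a ball $\Omega$ containing that set contains all periodic points, and $T^j(\overline\Omega)\subset\Omega$ for large $j$, so that $T^j$ has fixed point index one in $\Omega$. For prime $j$, the indices of $T$ and $T^j$ are then congruent modulo $j$, by the theorem of Zabreiko, Krasnosel'skii and Steinlein \cite{steinlein}. Hence $T$ has index one. All our lower bounds thus apply to these iterations too.

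\subsection{Small perturbations of a single program}
We need a version of the Borsuk-Ulam theorem for functions of an equilibrium that may not be unique. Put $Q=[-1,1]^m$, $m\ge2$.

\begin{lemma}\label{borsuk}
Let $\Omega\subset\R^\nu$ be an open ball, and let $\Phi:Q\times\overline\Omega\to\R^\nu$ and $\theta:\partial Q\times\overline\Omega\to\R^{m-1}$ be continuous. Suppose that $\Phi$ has no zero on $Q\times\partial\Omega$, and that $\Phi(\bcero,\cdot)$ has odd degree. Then there are $\by\in\partial Q$ and $\xi,\eta\in\Omega$ with
$$
\Phi(\by,\xi)=\Phi(-\by,\eta)=\bcero,\qquad\theta(\by,\xi)=\theta(-\by,\eta).
$$
\end{lemma}
\begin{proof}
Identify $\partial Q$ radially with the unit sphere. On $\partial Q\times\Omega\times\Omega$, the map
$$
(\by,\xi,\eta)\mapsto\big(\Phi(\by,\xi),\ \Phi(-\by,\eta),\ \theta(\by,\xi)-\theta(-\by,\eta)\big)
$$
transforms the free involution $(\by,\xi,\eta)\mapsto(-\by,\eta,\xi)$ into the linear involution $(\alpha,\beta,\gamma)\mapsto(\beta,\alpha,-\gamma)$. It therefore defines a section of a vector bundle over the quotient manifold, whose rank equals the dimension of the base. Its zero set is compact. The parity of the number of zeros of a small transversal perturbation is invariant under homotopies with compact zero set.

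Deform $\Phi$ through $\Phi(t\by,\cdot)$ to $\Phi(\bcero,\cdot)$, and then to a nearby smooth map with regular zeros. Their number $\kappa$ is odd. Deform the third component linearly to $(y_1,\dots,y_{m-1})$. The final section has $\kappa^2$ zeros, all of them transversal. So the original one has a zero.
\end{proof}

\begin{theorem}\label{local}
Let $N=2$ and $n=0$. Suppose that a continuous rule of type $(k,q)$, with $k+q<m$, gives a stable field for the program \eqref{planar} with $\bz=\bcero$. Then there are arbitrarily small $\bz$ for which the field has an equilibrium that does not lie over the solution.
\end{theorem}
\begin{proof}
Suppose not. Take $\Omega$ from Lemma \ref{degree}, and let $\Phi(\by,\cdot)$ be the field for $\bz(\by)=\varepsilon(\by-\uno)$, $\by\in Q$. For small $\varepsilon>0$, the hypotheses of Lemma \ref{borsuk} on $\Phi$ hold, and all equilibria of these fields lie over solutions.

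Given $\by$ and $\xi=(\bx,\bw)$, run the rule for the program $\bz(\by)$ at the state $(\bcero,\bw)$, whatever $\bx$ is. Let $\bb\in\R^q$ list the second components of the answers. Put $\theta(\by,\xi)=(\bw,\bb)$, completed with zeros to a vector in $\R^{m-1}$.

Lemma \ref{borsuk} yields $\by\in\partial Q$, and equilibria for $\bz(\by)$ and $\bz(-\by)$ with the same $\bw$ and $\bb$. At the origin the two programs have the same values, and their Jacobians have the same first column. By induction on $j$, they have the same weights and answers at $(\bcero,\bw)$. By Lemma \ref{fool}, so does their average, which is the program with $\bz=-\varepsilon\uno$. The three fields thus agree at $(\bcero,\bw)$.

One of $\pm\by$, say $\by$, has an entry equal to $1$. Then $\max_iz_i(\by)=0$, the solution for $\bz(\by)$ is the origin, and the equilibrium found for this program must be $(\bcero,\bw)$. It is therefore an equilibrium for $\bz=-\varepsilon\uno$ as well, although the origin is not the solution there. This is a contradiction.
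\end{proof}

\section{The general situation}
To obtain the exact bound we let the whole Jacobian vary. We first collect the topological facts that we need. All spaces are subsets of Euclidean spaces, $\dim$ is the covering dimension, $H_*$ is singular homology, and $H_c^*$ is sheaf cohomology with compact supports. Coefficients are in $\Z_2$.
\begin{enumerate}
\item[(T1)] If $X$ is closed in $\R^{d+\nu}$ and $\nu\ge2$, then $H_c^d(X)\cong H_{\nu-1}(\R^{d+\nu}\setminus X)$. This is Alexander duality \cite[Chapter 6]{spanier}.
\item[(T2)] Dimension is monotone under inclusion, and the dimension of a finite union of $\sigma$-compact sets is the largest of their dimensions. If $Z$ is $\sigma$-compact and a continuous map $Z\to Z'$ has fibres of dimension at most $a$, then $\dim Z\le\dim Z'+a$. This follows from Hurewicz's theorem on compact pieces and the countable sum theorem \cite{hw}.
\item[(T3)] If $Z$ is locally compact, then $H_c^a(Z)=0$ for $a>\dim Z$ \cite{bredon}.
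\item[(T4)] For a closed convex set $A$, the group $H_c^i(A)$ can be non-zero only if $i$ is the dimension of the lineality space of $A$. Indeed, $A$ is the product of that space and a closed convex set without lines. The latter is either compact, or homeomorphic to a closed half-space, for which $H_c^*$ vanishes.
\end{enumerate}
The next lemma is a form of Sklyarenko's refinement of the Vietoris mapping theorem. We include the short proof, and refer to \cite{bredon,iversen} for the sheaf theory.

\begin{lemma}\label{leray}
Let $\theta:X\to\Y$ be a continuous map of locally compact spaces, and put $Y_i=\{y\in\Y:H_c^i(\theta^{-1}(y))\ne0\}$. If $H_c^d(X)\ne0$, then $\dim Y_i\ge d-i$ for some $i\in\{0,\dots,d\}$.
\end{lemma}
\begin{proof}
By the Leray spectral sequence with compact supports, $H_c^{d-i}(\Y;\mathcal S)\ne0$ for some such $i$, where the sheaf $\mathcal S=R^i\theta_!\Z_2$ has stalks $H_c^i(\theta^{-1}(y))$. Cohomology with compact supports commutes with direct limits, so the same holds for a subsheaf of $\mathcal S$ generated by finitely many local sections. By the long exact sequences, it holds for a subquotient generated by one local section. Such a sheaf is the constant sheaf $\Z_2$ on a locally closed set $Z$, extended by zero, and necessarily $Z\subset Y_i$. Hence $H_c^{d-i}(Z)\ne0$, and (T3) applies.
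\end{proof}

We now describe the programs. Let $N\ge n+2$, and assume $m+n\ge1$, as there is otherwise nothing to prove. Put $p=n+1$ if $m\ge1$, and $p=n$ if $m=0$. Given an $r\times p$-matrix $C$ and a column $\bz\in\R^r$, take
\begin{equation}\label{family}
\F(\bx)=C(x_1,\dots,x_p)^T+x_{p+1}\bz+\tfrac12|\bx|^2\be_0,
\end{equation}
where $\be_0=(1,0,\dots,0)^T$ marks the position of the objective. This is the problem of projecting a point onto a polyhedral cone, and all constraints are active at the origin. Let $C^0$ be the matrix of the linear forms $h_j=x_j$ together with $f=x_p$ and $g_i=-x_p$ if $m\ge1$, or with $f=0$ if $m=0$. Put
$$
\Delta(C)=\{\ell=(1,\mu,\lambda):\mu\ge\bcero,\ \ell C=\bcero\}.
$$
For $C$ in a small open ball $\cO$ around $C^0$, the following properties hold.
\begin{itemize}
\item The matrix $C$ has rank $p$, and \eqref{family} is admissible for every $\bz$. A Slater point can be found with $x_{p+1}=0$.
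\item The set $\Delta(C)$ is a simplex, whose vertices depend continuously on $C$ and form a basis of the left kernel of $C$. For $m=0$ it is a point. For $m\ge1$, the rows of $g_i,h_1,\dots,h_n$ are a basis of $\R^p$, and the $i$th vertex comes from expressing the row of $f$ in that basis.
\end{itemize}
Define the continuous function
$$
\phi(C,\bz)=\max\{\ell\bz:\ell\in\Delta(C)\},
$$
which is convex and piecewise linear in $\bz$. By \eqref{kkt}, the origin is the solution of \eqref{family} exactly when $\ell\bz=0$ for some $\ell\in\Delta(C)$. In particular, it is the solution if $\phi=0$, and it is not if $\phi<0$. Since $\phi(C,\bz+t\be_0)=\phi(C,\bz)+t$, the set
$$
\B=\{(C,\bz)\in\cO\times\R^r:\phi(C,\bz)=0\}
$$
is a graph over $\cO\times\R^{r-1}$. It is homeomorphic to $\R^d$, with $d=rp+r-1$.

We restate the necessity in Theorem \ref{main}, with only the hypotheses that the proof uses.

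\begin{theorem}\label{lower}
Let $N\ge n+2$, and consider a rule of type $(k,q)$, continuous or set-valued, such that
\begin{itemize}
\item for every program \eqref{family} with $C\in\cO$, all equilibria lie over the solution;
\item for the program $(C^0,\bcero)$, the field is stable.
\end{itemize}
Then $k+q\ge m+n+1$.
\end{theorem}
\begin{proof}
Put $\nu=N+k$. Let $E$ be the closed subset of $\cO\times\R^r\times\R^\nu$ formed by the $(C,\bz,\xi)$ for which $\xi$ is an equilibrium, and let
$$
X=\{(C,\bz,\bx,\bw)\in E:(C,\bz)\in\B,\ \bx=\bcero\}.
$$
The proof has three steps.

1. \emph{The group $H_c^d(X)$ does not vanish.} At a point outside $E$, the element of least norm of $\Psi$ has a positive product with all elements of $\Psi$, and by upper semicontinuity the same vector serves at nearby points. A partition of unity gives a continuous map $\psi$ from the complement of $E$ to $\R^\nu\setminus\{\bcero\}$, whose value at each point has a positive product with all elements of $\Psi$. By Lemma \ref{degree}, $\psi$ has odd degree on a sphere $\Sigma=\{(C^0,\bcero)\}\times\partial\Omega$. So $\Sigma$ does not bound in the complement of $E$.

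Over $\B$ every equilibrium has $\bx=\bcero$. Hence $(\B\times\R^\nu)\setminus X$ is contained in the complement of $E$, and $\Sigma$ does not bound in it either. By (T1), $H_c^d(X)\ne0$.

2. \emph{The set $X$ is divided into convex pieces.} Let $\Y=\cO\times\R^k\times\R^q$. For $y=(C,\bw,\bb)\in\Y$, define weights $\bu_j(y)$ by running \eqref{rule} at the state $(\bcero,\bw)$ with the answers
$$
\ba_j=(\bu_jC,\,b_j,\,0,\dots,0).
$$
They are continuous in $y$, and $\bu_j$ is determined by $\bw$ and by the $\bu_lC$ and $b_l$ with $l<j$. Let $\mathbf U(y)$ be the $q\times r$-matrix with these rows, and put
$$
A_j(y)=\{\bz\in\R^r:\bu_l(y)\bz=b_l\hbox{ for all }l\le j\},\qquad A_0(y)=\R^r.
$$
Define the continuous map $\theta:X\to\Y$ by $\theta(C,\bz,\bcero,\bw)=(C,\bw,\bb)$, where $b_j$ is component $p+1$ of the $j$th answer that the rule obtains for the program $(C,\bz)$ at $(\bcero,\bw)$.

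Let $y=(C,\bw,\bb)\in\theta(X)$. By Lemma \ref{fool}, $(\bcero,\bw)$ is an equilibrium for $(C,\bz)$ for every $\bz\in A_q(y)$. The origin then solves all these programs, and so
\begin{equation}\label{touch}
\min\{\phi(C,\bz):\bz\in A_q(y)\}=0.
\end{equation}
The fibre $\theta^{-1}(y)$ is identified with the set of zeros of $\phi(C,\cdot)$ in $A_q(y)$. By \eqref{touch}, this is the closed convex set
$$
\{\bz\in A_q(y):\ell\bz\le0\hbox{ for all }\ell\in\Delta(C)\}.
$$
Since $\Delta(C)$ spans the left kernel of $C$, its lineality space is $\{C\bv:\mathbf U(y)C\bv=\bcero\}$, which has dimension $p-\rank(\mathbf U(y)C)$. By (T4), the set $Y_i$ of Lemma \ref{leray} is contained in
$$
Z_i=\{y\in\theta(X):\rank(\mathbf U(y)C)=p-i\}.
$$
Step 1 and that lemma yield an index $i$ for which $Z_i$ is not empty and
\begin{equation}\label{below}
\dim Z_i\ge rp+r-1-i.
\end{equation}

3. \emph{The dimension of $Z_i$ is at most $rp+k+q-1-i$.} Let $y\in Z_i$. Each $A_j(y)$ contains a zero of $\phi(C,\cdot)$. By linear programming duality, $\phi(C,\cdot)\ge0$ on $A_j(y)$ if and only if there are numbers $t_1,\dots,t_j$ with
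\begin{equation}\label{cert}
\ell:=\sum_{l\le j}t_l\bu_l\in\Delta(C),\qquad\sum_{l\le j}t_lb_l=0.
\end{equation}
This holds for $j=q$ and fails for $j=0$. Let $j$ be the first index for which it holds. The vector $\ell$ in \eqref{cert} is not in the span of $\bu_1,\dots,\bu_{j-1}$. Otherwise $\ell\bz$ would be constant on $A_{j-1}(y)$, hence zero, and $\phi(C,\cdot)$ would be non-negative there. Consequently $t_j\ne0$, and $j$ belongs to the set $\Lambda$ of those $l\le j$ for which $\bu_l$ is not in the span of the preceding weights. Moreover, $\ell C=\bcero$ gives
\begin{equation}\label{span}
\bu_jC\in\operatorname{span}\{\bu_lC:l<j\}.
\end{equation}

Split $Z_i$ into finitely many pieces according to $j$ and $\Lambda$. Each piece is $\sigma$-compact. Indeed, $\theta(X)$ is $\sigma$-compact, and conditions on ranks define locally closed sets. The solvability of \eqref{cert}, and the existence of a point of $A_{j-1}(y)$ with $\phi<0$, define projections of locally closed sets.

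Fix a piece. We specify a point $y$ in it in five stages, bounding at each stage the dimension of the set of possible choices when the earlier ones are given.
\begin{enumerate}
\item[(a)] The values $\bw,b_1,\dots,b_{j-1}$ contribute at most $k+j-1$.
\item[(b)] The rows $\bu_lC$, $l\in\Lambda\setminus\{j\}$, contribute at most $(|\Lambda|-1)p$. Together with (a) they determine $\bu_1,\dots,\bu_j$ recursively, because for $l\notin\Lambda$ the row $\bu_lC$ is a known combination of the preceding ones.
\item[(c)] The row $\bu_jC$ lies in the known subspace \eqref{span}, of dimension at most $p-i$.
\item[(d)] The matrix $C$ has prescribed products with $|\Lambda|$ known independent weights. It lies in an affine space of dimension $(r-|\Lambda|)p$.
\item[(e)] The values $b_j,\dots,b_q$ contribute at most $q-j$, because there are at most two choices for $b_j$. To see this, consider
$$
\gamma(s)=\inf\{\phi(C,\bz):\bz\in A_{j-1}(y),\ \bu_j\bz=s\},\qquad s\in\R.
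$$
This convex function is determined by (a)--(d). It is never $+\infty$, since $j\in\Lambda$, and $\gamma(b_j)=0$, so it is finite. By the minimality of $j$ it takes a negative value. Hence it has at most two zeros.
\end{enumerate}
The data accumulated up to each stage are continuous functions of $y$, so they range over $\sigma$-compact sets. We apply (T2) to the maps that forget the last stage, and then to the union of the pieces. This gives
$$
\dim Z_i\le(k+j-1)+(|\Lambda|-1)p+(p-i)+(r-|\Lambda|)p+(q-j)=rp+k+q-1-i.
$$
Comparing with \eqref{below}, we conclude that $k+q\ge r$.
\end{proof}

Together with Section 2, this proves Theorem \ref{main} and Corollary \ref{branches}.

\section{Linear programming}
The quadratic term in \eqref{family} served to make the solution exist and be unique. We can do without it at the expense of two constraints.

\begin{theorem}\label{lp}
Let $N=n+2$ and $m\ge3$. If a rule of type $(k,q)$, continuous or set-valued, solves every admissible linear program, then $k+q\ge m+n-1$.
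\end{theorem}
\begin{proof}
We use the notation of Section 4 for $m-2$ inequalities, so that now $r=m+n-1$ and $p=N-1$. Drop the quadratic term from \eqref{family}, and add the two constraints $-x_N\le0$ and $x_N-1\le0$.

For a fixed value $x_N=s\in[0,1]$, the equalities define a line. If $\cO$ is small, there is a direction of this line along which the objective strictly increases, and the first $m-2$ inequality functions strictly decrease. So there is a Slater point, and the minimizer on each line is unique and equal to $s$ times the one for $s=1$. By duality, the minimum is $s\phi(C,\bz)$. All these programs are therefore admissible. The origin is not a solution if $\phi<0$, and it is the only solution if $\phi>0$.

Define $E$, $X$ and $\Sigma$ as in the proof of Theorem \ref{lower}. The two new constraints do not depend on $(C,\bz)$, so they add to each answer a term that is a known function of its weights. Steps 2 and 3 thus remain valid, with $\bu_j$ standing for the weights of the other $r$ functions. Only Step 1 needs a change, because over $\B$ there may now be equilibria with $\bx\ne\bcero$.

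As before, $\Sigma$ does not bound in the complement of $E$. Suppose that $H_c^d(X)=0$. By (T1), $\Sigma$ bounds a singular chain in $(\B\times\R^\nu)\setminus X$. This chain has compact support, and it misses the closed set $E\cap\{\bx=\bcero\}$. It still misses that set after the translation $\bz\mapsto\bz+\varepsilon\be_0$, if $\varepsilon>0$ is small. On the translated chain $\phi=\varepsilon$, and for such programs all equilibria have $\bx=\bcero$. So the translated chain misses $E$. For small $\varepsilon$, its boundary is homotopic to $\Sigma$ in the complement of $E$, which is a contradiction. Hence $H_c^d(X)\ne0$, and $k+q\ge r$.
\end{proof}

The restriction $m\ge3$ only excludes two cases with the same bound, and one in which the question is void. If $m=2$ or $m=1$, the feasible set of a linear program with $N=n+2$ is defined in a plane by at most two inequalities, and for $m\le1$ no such program is admissible. For $m=2$ the proof above does not apply, and we make no claim. The statement on linear programs in the abstract is therefore to be read with $m\ge3$.

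In particular, for linear programs in two variables with $m\ge3$ inequality constraints, the least number of auxiliary variables of a continuous rule with one gradient lies between $m-2$ and $m$. The discontinuous field \eqref{ped} solves the same programs with none.

\end{document}
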